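# How Much Survives Softening? Three Regimes for the Soft Interpretation of Domain Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propositional domain theory can be interpreted softly: each component is discounted by a factor $1-\epsilon$, every example receives a degree of provedness, and examples are classified by thresholding this degree. The known guarantees let $\epsilon$ tend to 0, but the method is used with $\epsilon$ fixed. We ask which concepts can be expressed at a fixed $\epsilon$, by any theory at all, with a usable margin between positive and negative examples.

When components have at most $k$ children, the answer changes at $\epsilon_k=1-(k+1)^{k-1}/k^k$. Below this value every concept can be expressed with a constant margin. Above it, a softened theory of any size and depth amounts to a weighted vote of short conjunctions, and we determine the best margin of every concept up to a polynomial. At $\epsilon_k$ itself a third behavior appears: the number of digits needed to classify is polynomially related to the formula depth of the concept. For the parity of $n$ observables, the best margin is constant below $\epsilon_k$, is $n^{-\Theta(1)}$ at $\epsilon_k$, and is $2^{-\Theta(n)}$ above it.

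**Keywords:** logical theories, softening, margins, noisy formulas, perceptrons, phase transitions

## 1. Introduction

A flawed domain theory need not be repaired in order to be useful. Koppel, Feldman, and Segre (1994) and Argamon-Engelson, Koppel, and Walters (2000) showed that it often suffices to *soften* the theory and learn one threshold. The latter paper proves that softening does no harm to a correct tree-structured theory, provided the softening parameter $\epsilon$ is small enough for that theory. Its experiments use $\epsilon=0.1$ throughout, and it leaves the role of the parameter open.

At a fixed $\epsilon$, softening can misrank examples even when the theory is correct. This may be the fault of the way the theory is written, since logically equivalent theories soften differently. Or it may be the fault of the concept, so that no rewriting would help. We therefore ask: *which concepts can survive softening?* We measure survival by the largest gap that any theory can put between the positive and the negative examples.

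The closest earlier work concerns formulas with unreliable gates (von Neumann, 1956). Exact noise thresholds are known for several kinds of gates whose outputs are randomly flipped (Evans & Pippenger, 1998; Evans & Schulman, 2003; Unger, 2008). Unger, for instance, shows that at or above the threshold for two-input gates, a function computed with a fixed gap depends on boundedly many inputs. Softening corresponds to a different, one-sided kind of failure, and it has a threshold too. The value of that threshold comes from a familiar bifurcation, which also governs draws in games on random trees (Holroyd & Martin, 2021; Karmakar et al., 2023).

Our main contribution is to describe what can still be expressed at the threshold and beyond it. Arguments that follow the fading effect of a single input cannot do this, because they do not distinguish majority from parity. We show that beyond the threshold the best margins of these two concepts are exponentially far apart, and we give matching bounds for every concept. We also show that the threshold is a regime of its own, in which parity is easy but most concepts are not. We know of no earlier characterization of either kind, for softening or for noisy formulas.

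Section 2 defines margins. Section 3 states the main theorem and explains why it holds, and Section 4 applies it to some familiar concepts. The proofs are in the two appendices.

## 2. Softened theories and their margins

### 2.1. *Soft provedness*

We use the model of Argamon-Engelson et al. (2000). A theory $\Gamma$ is a finite acyclic collection of propositional clauses with negation as failure. It has a root proposition $r$ and observables $x_1,\dots,x_n$, and an example is a vector $E\in\{0,1\}^n$.

The *children* of a proposition are its clauses, those of a clause are its antecedents, and the child of $\neg p$ is $p$. Clauses and antecedents may be repeated, and each appearance counts as a component. A theory has *width $k$* if no component has more than $k$ children. It is *tree-structured* if no non-observable proposition appears twice as an antecedent.

Fix $0<\epsilon<1$ and write $a=1-\epsilon$. The soft value $u$ of an observable is 1 if it is true and $\epsilon$ if it is false. Any other component $v$, with children $w_1,\dots,w_m$, has value

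$$u(v)=1-a\prod_{i=1}^m u(w_i). \tag{1}$$

We write $u_\Gamma(E)$ for the value of the root. For tree-structured theories, this is the probability that $E$ is proved after each component is deleted independently with probability $\epsilon$ (Argamon-Engelson et al., 2000, Lemma 1).

Three small fragments will be used often. Put $z=1/(1+a)$.

- A proposition $\bot$ with no clauses is false and has value $\epsilon$.
- A *copy* of $q$, defined by the single clause $p\leftarrow q$, has value $z+a^2(u(q)-z)$.
- The single clause $p\leftarrow\neg q$ gives $p$ the value $z-a^3(u(q)-z)$.

### 2.2. *Margins*

A *concept* is a nonconstant function $f:\{0,1\}^n\to\{0,1\}$.

**Definition 1.** The *margin* of $\Gamma$ for $f$ is

$$\min_{f(E)=1}u_\Gamma(E)-\max_{f(E)=0}u_\Gamma(E).$$

For fixed $k$ and $\epsilon$, let $\gamma(f)$ be the supremum of this margin over all theories of width $k$, and let $\mathsf{Bits}(f)=\log_2(2/\gamma(f))$.

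Some threshold classifies all examples correctly exactly when the margin is positive. Roughly, $\mathsf{Bits}(f)$ is the number of digits of provedness that must be read, even with the best theory. We assume that $f$ depends on all $n$ observables. This loses nothing, since replacing an irrelevant observable by $\bot$ cannot reduce the margin.

A correct theory can have a negative margin. Consider

$$r\leftarrow q,\qquad r\leftarrow x_2,x_3,$$

where $q$ ends a long chain of copies of $x_1$. The value of $q$ is close to $z$ whatever $x_1$ is. The negative example $\{x_2\}$, which has a near proof, therefore outranks the positive example $\{x_1\}$. Here the cure is to shorten the chain. Definition 1 allows every cure of this kind, with no limit on the size or depth of the new theory.

## 3. The three regimes

### 3.1. *Two measures of a concept*

Let $\mathsf{Depth}(f)$ be the least depth of a formula for $f$ built from literals by binary AND and OR.

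The *weight* $W(Q)$ of a polynomial $Q$ is the sum of the absolute values of its coefficients. Define

$$\mathsf{Vote}(f)=\min_Q\,\bigl(\deg Q+\log_2W(Q)\bigr),$$

where $Q$ ranges over the multilinear integer polynomials that are at least 1 on positive examples and at most $-1$ on negative ones. Thus $\mathsf{Vote}(f)$ is small when $f$ is decided by a vote among a few short conjunctions of observables. This is the classical cost of a perceptron for $f$ (Minsky & Papert, 1969; Beigel, 1994).

### 3.2. *The main theorem*

Put $a_k=(k+1)^{k-1}/k^k$ and $\epsilon_k=1-a_k$. Thus $\epsilon_2=1/4$ and $\epsilon_3=11/27$. Throughout, $c$, $C$ and all implied constants are positive and depend only on $k$ and $\epsilon$. They may change from line to line.

**Theorem 1.** *Let $k\ge2$ and $0<\epsilon<1$. The following hold for every concept $f$.*

*(a) If $\epsilon<\epsilon_k$, then $\mathsf{Bits}(f)\le C$.*

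*(b) If $\epsilon=\epsilon_k$, then*
$$c\left(\log n+\sqrt{\mathsf{Depth}(f)}\right)\le\mathsf{Bits}(f)\le C\,\bigl(1+\mathsf{Depth}(f)\bigr).$$

*(c) If $\epsilon>\epsilon_k$, then*
$$c\,\mathsf{Vote}(f)\le\mathsf{Bits}(f)\le C\,\mathsf{Vote}(f).$$

*The same bounds hold if Definition 1 admits only theories that are tree-structured and logically correct for $f$.*

### 3.3. *Justification: Soft values as angles*

Part (a) follows von Neumann's plan of alternating computation with restoration of the signal. At $\epsilon_k$ a signal can no longer be amplified. It can still be made nearly two-valued at the price of a constant factor in its size, and paying this price once per level of a formula gives the upper bound in (b). The upper bound in (c) uses a fragment that multiplies *differences* of soft values exactly. It resembles gadgets used for tree isomorphism (Jenner et al., 2003).

For the lower bounds we write each soft value as $\cos^2\phi$. In terms of angles, (1) is a contraction when $\epsilon>\epsilon_k$. Changes of scale of this sort are standard for tree recursions (Unger, 2008; Sinclair et al., 2017), and so is extending a real contraction to complex arguments (Peters & Regts, 2019). We extend the contraction to power series in all the observables at once. Barvinok's (2016) interpolation method then approximates the whole theory by a polynomial of small degree *and* small weight.

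At $\epsilon_k$ there is no strict contraction, and a theory with margin $\gamma$ may make use of about $\gamma^{-2}$ levels. We show that it can nevertheless be evaluated in $O(\log(2/\gamma))$ Newton steps, each of which is an average over random paths. The analysis is modeled on interior-point methods (Nesterov & Nemirovskii, 1994). The nested sampling is in the spirit of multilevel Picard schemes (E et al., 2019).

## 4. Illustrations

### 4.1. *Some familiar concepts*

*Table 1.* The best margin $\gamma(f)$ as $n$ grows.

| Concept | $\epsilon<\epsilon_k$ | $\epsilon=\epsilon_k$ | $\epsilon>\epsilon_k$ |
|---|---|---|---|
| At least $m$ of $n$ | $\Theta(1)$ | $n^{-\Theta(1)}$ | $n^{-\Theta(1)}$ |
| One-in-a-box | $\Theta(1)$ | $n^{-\Theta(1)}$ | $2^{-\Omega(n^{1/3})}$ |
| Parity | $\Theta(1)$ | $n^{-\Theta(1)}$ | $2^{-\Theta(n)}$ |
| Almost every concept | $\Theta(1)$ | $2^{-\Omega(\sqrt n)}$ | $2^{-\Theta(n)}$ |

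One-in-a-box is the conjunction of $m$ disjoint disjunctions, each of $4m^2$ observables. The entries follow from Theorem 1 and standard facts. The first three concepts have depth $O(\log n)$, and the first has a linear vote of weight $O(n)$. A vote needs degree at least $m$ for one-in-a-box, and degree $n$ for parity (Minsky & Papert, 1969). Almost every concept has depth $\Omega(n)$, by counting formulas. Finally, every concept has $\mathsf{Depth}(f)=O(\mathsf{Vote}(f))$ and $\mathsf{Vote}(f)=O(n)$.

The second row shows that the obstacle is not peculiar to parity. One-in-a-box has a small tree-structured theory without negation, yet above $\epsilon_k$ no rewriting gives it a polynomial margin.

### 4.2. *Rewriting a theory so that softening is harmless*

**Corollary 1.** *Let $\Gamma$ be a theory with $N$ components, of any width, that defines a concept. If $\epsilon<\epsilon_k$, there is a logically equivalent theory of width $k$ with $O(N)$ components and margin at least $c$. If $\epsilon=\epsilon_k$ and $\Gamma$ is tree-structured, there is a logically equivalent theory of width $k$ with margin at least $cN^{-C}$.*

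Since $0.1<\epsilon_2$, the setting used by Argamon-Engelson et al. is harmless for every theory after a rewriting of linear size. There is no need for $\epsilon$ to shrink as the theory grows.

### 4.3. *How many examples is a theory worth?*

Suppose there are $N\ge2$ observables, not all of them relevant, and consider the concepts that some theory expresses with margin $\gamma$. Above $\epsilon_k$, Theorem 1 describes each of them in $(2/\gamma)^C\log N$ bits. A learner with no theory at all therefore needs only that order of examples, for fixed accuracy and confidence. Below $\epsilon_k$, for a small constant $\gamma$, every concept qualifies, and such a learner needs $\Omega(2^N)$ examples. Both statements use the sample bounds of Blumer et al. (1989).

## 5. Conclusions

The softening parameter determines what kind of knowledge a theory can carry with a usable margin. Light softening preserves arbitrary computation, critical softening preserves shallow computation, and heavy softening preserves only votes among short rules.

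Parts (a) and (c) of Theorem 1 determine $\mathsf{Bits}(f)$ up to constant factors. Part (b) does so for concepts of logarithmic depth, but in general it leaves a quadratic gap, which we have not closed. Our constructions are designed for their margins and are not meant to be read by a domain expert. We have also considered only fully softened theories. It would be interesting to know how many components must be rehardened to escape the limit in (c).

## Appendix A: Building theories with large margins

Here we prove the upper bounds on $\mathsf{Bits}(f)$. We first deal with the last sentence of Theorem 1.

**Lemma 1.** *If some theory of width $k$ has margin $\gamma>0$ for $f$, then some tree-structured, logically correct theory of width $k$ has margin at least $a^2\epsilon\gamma/2$.*

**Proof:** Let $p$ be the given root. Take a logically correct theory of width 2, and let $q$ end a chain of $m$ copies of its root. Define a new root by $r\leftarrow p,\bot$ and $r\leftarrow q$. The new theory is logically correct, and

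$$u(r)=1-a\,(1-a\epsilon\,u(p))\,(1-a\,u(q)).$$

We have $|u(q)-z|\le a^{2m}$ and $1-az=z>1/2$. The margin is thus at least $a^2\epsilon z\gamma-O(a^{2m})$, and $m=O(\log(2/\gamma))$ suffices. Finally, giving each appearance of a non-observable proposition its own definition unfolds the theory into a tree without changing any value. □

### A.1. *Restoring a signal*

In this subsection $\epsilon\le\epsilon_k$. Let $g(y)=1-ay^k$, and let $\xi\in(\epsilon,1)$ be its fixed point. Then $|g'(\xi)|=k(1-\xi)/\xi$. The point $\xi$ decreases as $a$ increases, and it equals $k/(k+1)$ when $a=a_k$. Hence $g'(\xi)<-1$ if $\epsilon<\epsilon_k$, and $g'(\xi)=-1$ if $\epsilon=\epsilon_k$.

A *block* is a proposition with $k$ clauses of $k$ antecedents each. Its value is a function $\Psi$ of $K=k^2$ arguments. Let $\Psi_t$ be the function computed by a complete tree of blocks of height $t$. For arguments in $(0,1]$, its partial derivatives lie in $(0,a^{2t}]$. On equal arguments it is the iterate $R^t$, where $R=g\circ g$. We have

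$$R'(y)=a^2k^2\,(y\,g(y))^{k-1},$$

and $y\,g(y)$ is strictly concave on $[0,1]$.

Suppose $\epsilon<\epsilon_k$. The equation $R'=1$ has at most two solutions, so $R$ has at most three fixed points. Since $R(0)>0$, $R(1)<1$ and $R'(\xi)>1$, it has exactly three, $\xi_-<\xi<\xi_+$. As $R$ is increasing, $R^t$ tends to $\xi_-$ on $[0,\xi)$ and to $\xi_+$ on $(\xi,1]$, uniformly on compact subsets.

Suppose $\epsilon=\epsilon_k$. The derivative of $y\,g(y)$ vanishes at $\xi$, so $R'$ has there its unique maximum, which is 1 and is nondegenerate. Every orbit therefore tends monotonically to $\xi$, and

$$R(\xi+y)=\xi+y-\kappa y^3+O(y^4)\quad\text{with }\kappa>0.$$

The deviations $y_t=R^t(\xi+y_0)-\xi$, for $y_0\ne0$, keep their sign and satisfy

$$y_{t+1}^{-2}=y_t^{-2}+2\kappa+O(|y_t|),\qquad\text{so that}\qquad |y_t|\sim(2\kappa t)^{-1/2}. \tag{2}$$

Restoration requires the true and false values to lie on opposite sides of $\xi$. A negation can spoil this, so we need a way to recenter.

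**Lemma 2.** *Let $\epsilon\le\epsilon_k$ and $0<y_-<y_+\le1$. There is a fragment of width $k$ with one input literal, whose value is a continuous increasing function $\Phi$ of the value of that literal, such that $\Phi(y_-)<\xi<\Phi(y_+)$.*

**Proof:** Call a proposition *constant* if it is defined, in width $k$, without observables. Let $S$ be the closure of the set of values of constants. Then $S$ is closed under $\Psi$. It contains $\epsilon<\xi$. It also contains $g(\epsilon)>\xi$, the value of a proposition with $k$ empty clauses. Changing the arguments of $\Psi_t$ from $\epsilon$ to $g(\epsilon)$ one at a time shows that every point of

$$I_t=[R^t(\epsilon),\,R^t(g(\epsilon))]$$

is within $a^{2t}$ of $S$.

We claim that $S$ contains a neighborhood of $\xi$. If $\epsilon<\epsilon_k$, this follows because $I_t$ tends to $[\xi_-,\xi_+]$.

Let $\epsilon=\epsilon_k$. Then $\xi\in S$. By (2), a point $w\neq\xi$ near $\xi$ lies in $I_t$ for $t=\lfloor1/|w-\xi|\rfloor$, so its distance from $S$ is $o(|w-\xi|)$. All partial derivatives of $\Psi$ at $(\xi,\dots,\xi)$ equal $1/K$. Given $y$ near $\xi$, solve $y=\Psi(w,\xi,\dots,\xi)$, move $w$ to a nearest point $w'\in S$, and compensate in the second argument. This gives

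$$y=\Psi(w',y',\xi,\dots,\xi),\qquad |y'-\xi|=O(|w'-w|)\le|y-\xi|.$$

Repeat with $y'$. After $j$ repetitions, replacing the innermost remainder by $\xi$ gives a point of $S$ within $a^{2j}$ of $y$. Hence $y\in S$, proving the claim.

Now let $[\xi-\eta,\xi+\eta]\subset S$ with $\eta>0$, and put $\bar y=(y_-+y_+)/2$. The value $\Psi_t(\bar y,w,\dots,w)$ is within $a^{2t}$ of $R^t(w)$. For $w=\xi\pm\eta$, the point $R^t(w)$ stays on its own side of $\xi$, at distance at least $ct^{-1/2}$. So for large $t$, some $w\in S$ satisfies $\Psi_t(\bar y,w,\dots,w)=\xi$. The function $\Psi_t(\cdot,w,\dots,w)$ satisfies the two strict inequalities, and it still does when $w$ is replaced by the value of a sufficiently close constant. □

**Proof of Theorem 1(a):** Take a circuit of binary NOR gates for $f$. Represent true and false by values within $\delta$ of $\xi_+$ and $\xi_-$ respectively. Since $\epsilon<\xi<1$, a fixed iterate of $R$ puts the observables in this form.

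For a gate with inputs $q_1,q_2$, use the clause $p\leftarrow\neg q_1,\neg q_2$. The value of $p$ is continuous and strictly decreasing in each $u(q_i)$. So for a small fixed $\delta$ there are $y_-<y_+$ such that $u(p)\ge y_+$ when both inputs are false, and $u(p)\le y_-$ otherwise. Applying Lemma 2 and then a fixed iterate of $R$ restores the representation.

Each gate costs $O(1)$ components, and the margin is at least $\xi_+-\xi_--2\delta$. □

**Proof of the upper bound in Theorem 1(b):** Say that $p$ *carries* a Boolean function *at level $\eta$* if $u(p)-\xi$ is positive where the function is true, is negative where it is false, and always has absolute value in $[0.9\eta,1.1\eta]$.

A literal takes two values, the larger one when it is true. By Lemma 2 and (2), every literal can be carried at every sufficiently small level. So can the functions true and false, starting from $g(\epsilon)$ and $\epsilon$.

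Suppose $q_1$ and $q_2$ carry two functions at level $\eta$. Feed into a block $q_1$, $q_2$, a carrier of false at level $\eta$, and $K-3$ constants within $\eta^2$ of $\xi$. The first three deviations from $\xi$ have a sum whose sign gives the AND of the two functions and whose absolute value is between $0.7\eta$ and $3.3\eta$. The deviation $y_0$ of the block is $1/K$ times this sum, plus $O(\eta^2)$. For small $\eta$ it has the same sign, and $\eta/(2K)\le|y_0|\le\eta$.

Now apply $R^t$ with $t=\lceil1/(2\kappa\lambda^2\eta^2)\rceil$, where $0<\lambda<1$. By (2),

$$(\lambda\eta)^2y_t^{-2}=1+O(\lambda^2)+O(\eta).$$

For a small fixed $\lambda$ and all $\eta$ up to a fixed $\eta_0$, the result carries the AND at level $\lambda\eta$. Using true in place of false gives the OR.

A formula of depth $D$, padded so that all its leaves have depth $D$, is therefore carried at level $\lambda^D\eta_0$. □

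### A.2. *Simulating a vote*

**Proof of the upper bound in Theorem 1(c):** The construction has width 2 and works for every $\epsilon$. Let $Q=\sum_SQ_S\prod_{i\in S}E_i$ attain $\mathsf{Vote}(f)$, with degree $d$ and weight $W$.

*Products.* From two pairs of propositions $(p_1,q_1)$ and $(p_2,q_2)$, form a pair $(p,q)$ by the four clauses

$$p\leftarrow p_1,p_2,\qquad p\leftarrow q_1,q_2,\qquad q\leftarrow p_1,q_2,\qquad q\leftarrow q_1,p_2.$$

When (1) is expanded, the terms of degree four cancel, leaving

$$u(p)-u(q)=a^2\,(u(p_1)-u(q_1))\,(u(p_2)-u(q_2)).$$

The pair $(x_i,\bot)$ has difference $aE_i$. By induction, each nonempty $S$ has a pair $(p_S,q_S)$ with difference $a^{3|S|-2}\prod_{i\in S}E_i$. Exchange $p_S$ and $q_S$ if $Q_S<0$.

*Coefficients.* Put $\mu_S=4W|Q_S|a^{2-3|S|}$, and define $\bar q_S\leftarrow\neg q_S$. Make a list which, for each nonempty $S$, contains $\lceil\mu_S\rceil$ entries $p_S$ and $\lceil\mu_S/a^3\rceil$ entries $\bar q_S$. Pad it with $\bot$ to a length $L=2^h$, where $2\le L\le CW^2a^{-3d}$.

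Let $z+y_i$ be the value of the $i$th entry, so that $|y_i|\le1$. The entries for $S$ contribute $4WQ_S\prod_{i\in S}E_i$ to $\sum_iy_i$, with a rounding error of at most 2. There are at most $W$ monomials. Hence $\sum_iy_i$ equals $4WQ(E)$ plus a constant, with an error of at most $2W$. It separates positive from negative examples by at least $4W\ge4$.

*Summation.* Pass each entry through $m$ copies, so that its value becomes $z+\tau y_i$ with $\tau=a^{2m}$. Combine the results by a balanced binary tree of clauses of the form $p\leftarrow q,q'$.

The root is a multi-affine function $[0,1]^L\to[0,1]$ of the entries, so its second partial derivatives have absolute value at most 2. At $(z,\dots,z)$ its first partial derivatives have a common value $\lambda$, with $(a^2\epsilon)^h\le\lambda\le1$. The root therefore equals a constant plus $\lambda\tau\sum_iy_i$, with an error of at most $\tau^2L^2$.

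Choose $m$ so that $a^2\lambda/L^2\le\tau\le\lambda/L^2$. The margin is then at least

$$4\lambda\tau-2\tau^2L^2\ge2\lambda\tau\ge L^{-C},$$

and $\log L=O(\mathsf{Vote}(f))$. □

**Proof of Corollary 1:** A theory with $N$ components converts into a NOR circuit of size $O(N)$, and into an equivalent theory of width 2 and size $O(N)$. Apply the proof of Theorem 1(a), and then the proof of Lemma 1 without the final unfolding.

A tree-structured theory is a formula of size $O(N)$, so its concept has depth $O(\log N)$ (Spira, 1971). Apply the upper bound in Theorem 1(b), and Lemma 1. □

## Appendix B: Limits on the margin

Here $\epsilon\ge\epsilon_k$, and $\Gamma$ is any theory of width $k$. When a concept $f$ is mentioned, $\gamma>0$ is the margin of $\Gamma$ for $f$.

### B.1. *Angles*

Unfold $\Gamma$ into a tree. Give each non-observable node exactly $k$ children by adding leaves of value 1. Write each value as $\cos^2\phi$ with $\phi\in[0,\pi/2]$. A false observable has angle $\omega=\arcsin\sqrt a<\pi/2$, and every other leaf has angle 0. Equation (1) says that the angle of an internal node is

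$$F(\phi_1,\dots,\phi_k)=\arcsin\Bigl(\sqrt a\prod_i\cos\phi_i\Bigr),$$

where the $\phi_i$ are the angles of its children. The function $F$ is real-analytic on $\mathbb R^k$, and it maps $[0,\pi/2]^k$ into $[0,\omega]$. Define

$$\beta_i=-\frac{\partial F}{\partial\phi_i},\qquad\sigma=\sum_i\beta_i,\qquad\phi^*=\arcsin\frac1{\sqrt{k+1}},\qquad d(\phi)=\max_i|\phi_i-\phi^*|.$$

**Lemma 3.** *On $[0,\pi/2]^k$ we have $\beta_i\ge0$ and $\sigma\le\sqrt{a/a_k}$. If $a=a_k$, then also $\sigma\le1-c\,d^2$, and at $(\phi^*,\dots,\phi^*)$ we have $F=\phi^*$ and $\beta_i=1/k$.*

**Proof:** Let $A=\prod_i\cos\phi_i$ and $B=\sum_i\sin\phi_i\prod_{j\ne i}\cos\phi_j$. Differentiation gives $\beta_i\ge0$ and

$$\sigma^2=\frac{aB^2}{1-aA^2}.$$

We show that

$$A^2+B^2\le 1/a_k-c\,d^2. \tag{3}$$

If all angles are equal, with $\sin^2\phi_i=y$, then $A^2+B^2=(1-y)^{k-1}(1+(k^2-1)y)$. The logarithm of this expression has negative second derivative and is stationary at $y=1/(k+1)$. The value of the expression there is $1/a_k>1$.

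At a global maximum of $A^2+B^2$, no angle is $\pi/2$, for then $A=0$ and $B\le1$. Write $\phi_1,\phi_2=m\pm\Delta$, and let $A'>0$ and $B'\ge0$ be the expressions $A$ and $B$ for the other $k-2$ angles. Then

$$A=(\cos^2m-\sin^2\Delta)A',\qquad B=A'\sin2m+(\cos^2m-\sin^2\Delta)B'.$$

Thus $\Delta=0$ at a maximum. The same holds for every pair of angles, so the only maximum is at $(\phi^*,\dots,\phi^*)$.

The Hessian there commutes with permutations of the coordinates. It therefore acts as one scalar on the diagonal direction and as another on the orthogonal complement. The two computations above show that both scalars are negative. Compactness now gives (3).

By (3), and since $a\le a_k$,

$$\sigma^2\le\frac a{a_k}\cdot\frac{1-a_kA^2}{1-aA^2}\le\frac a{a_k}.$$

If $a=a_k$, then $2(1-\sigma)\ge1-\sigma^2\ge1-a_k(A^2+B^2)\ge c\,d^2$. The values at $(\phi^*,\dots,\phi^*)$ follow by substitution and symmetry. □

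### B.2. *Above the threshold*

The lower bound in Theorem 1(c) rests on the following approximation, which is uniform over all theories.

**Lemma 4.** *Let $\epsilon>\epsilon_k$. There is a constant $b>1$ such that, for every theory $\Gamma$ of width $k$ and every $m\ge1$, some real multilinear polynomial of degree at most $m$ and weight at most $C^m$ is within $Cb^{-m}$ of $u_\Gamma(E)$ for all $E$.*

**Proof:** Let $F_\alpha(\phi)$ be the Taylor coefficients of $F$ at $\phi$, indexed by multi-indices $\alpha$. By Lemma 3 and Cauchy's estimates, there is a constant $\eta\in(0,1/2]$ such that

$$\sum_{\alpha\ne0}|F_\alpha(\phi)|\,\eta^{|\alpha|}\le\sqrt{a/a_k}\,\eta+C\eta^2\le\eta\qquad\text{for all }\phi\in[0,\pi/2]^k. \tag{4}$$

Give the observable $x_i$ the angle $\omega-\omega X_i$, where $X_i$ is a variable. By (1), the value of the root is an entire function $U(X)$, and $U(E)=u_\Gamma(E)$ for every example.

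Put $\delta=\eta/\omega$ and fix $X^0\in[0,1]^n$. Give a power series $\sum_\alpha h_\alpha(X-X^0)^\alpha$ the norm $\sum_\alpha|h_\alpha|\delta^{|\alpha|}$. This norm is submultiplicative.

The angle of every node expands as $\phi+Z$, where $\phi\in[0,\pi/2]$ and $Z$ is a series with no constant term and norm at most $\eta$. This is clear at the leaves, and (4) passes it from children to parent. At the root, $U=\frac12+\frac12\cos(2\phi+2Z)$ therefore has norm at most $(1+e^{2\eta})/2\le2$. We draw two conclusions.

1. Taking $X^0=0$, the homogeneous part $U_j$ of $U$ of degree $j$ has weight at most $2\delta^{-j}$.
2. Taking $X^0=t_0E$ with $t_0\in[0,1]$, we have $|U(tE)|\le2$ for every complex $t$ within $\delta$ of $[0,1]$.

By Barvinok (2016, Lemma 2.2.3), there are a polynomial $\psi$ and a number $b>1$, depending only on $\delta$, such that $\psi(0)=0$, $\psi(1)=1$, and $\psi$ maps the disc $|t|\le b$ to within $\delta$ of $[0,1]$.

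The function

$$t\mapsto U(\psi(t)E)=\sum_jU_j(E)\,\psi(t)^j$$

is bounded by 2 on that disc, so its $j$th Taylor coefficient has absolute value at most $2b^{-j}$. The sum of its coefficients up to degree $m$ is thus within $Cb^{-m}$ of its value $U(E)$ at $t=1$.

That sum equals $\sum_{j\le m}\lambda_jU_j(E)$, where $\lambda_j$ is the sum of the coefficients of $\psi^j$ up to degree $m$. In particular, $\lambda_j$ is independent of $E$, and $|\lambda_j|\le W(\psi)^j$. By the first conclusion, this polynomial has weight at most $C^m$. Taking its real part and making it multilinear increases neither its error nor its weight. □

**Proof of the lower bound in Theorem 1(c):** Apply Lemma 4 with $m=O(\log(2/\gamma))$, so that the error is at most $\gamma/4$, and subtract the midpoint of the gap between the two classes. We obtain a real polynomial $Q$, of degree at most $m$ and weight $w\le(2/\gamma)^C$, which is at least $\gamma/4$ on positive examples and at most $-\gamma/4$ on negative ones.

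Since $f$ depends on each variable, the monomials containing any given variable have total weight at least $\gamma/2$. Hence $n\le2mw/\gamma$.

We get integer coefficients by sampling, as in Bruck and Smolensky (1992). Draw $M=\lceil32nw^2/\gamma^2\rceil$ monomials independently, with probabilities $|Q_S|/w$, and add them with the signs of their coefficients. By Hoeffding's inequality, the sum is zero or has the wrong sign on a given example with probability at most $\exp(-M\gamma^2/(32w^2))<2^{-n}$. Some draw therefore succeeds on all examples, and

$$\mathsf{Vote}(f)\le m+\log_2M=O(\log(2/\gamma)).\qquad\square$$

### B.3. *At the threshold: the number of observables*

From now on $\epsilon=\epsilon_k$. A *random descent* from a node moves repeatedly to a uniformly chosen child until it reaches a leaf. The use of power means in the next lemma follows Sinclair et al. (2017).

**Lemma 5.** *There is a constant $\nu\in(1,2]$ such that $\frac1k\sum_i(k\beta_i)^\nu\le1$ on $[0,\pi/2]^k$. Consequently $n\le(2/\gamma)^C$.*

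**Proof:** For $y\ge0$, concavity gives $y^{\nu-1}\le1+(\nu-1)(y-1)$. Multiplying by $y$, we get

$$y^\nu\le1+\nu(y-1)+(\nu-1)(y-1)^2.$$

By Lemma 3, $\sigma-1\le-c\,d^2$ and $|k\beta_i-1|\le Cd$. The mean in question is therefore at most $1-c\,d^2+(\nu-1)Cd^2$. This is at most 1 when $\nu$ is close to 1.

Let $\nu'=\nu/(\nu-1)$. Hölder's inequality, integrated along a segment, gives

$$|F(\phi)-F(\phi')|^{\nu'}\le\frac1k\sum_i|\phi_i-\phi'_i|^{\nu'}.$$

By induction on the tree, flipping $x_i$ changes the angle of the root by at most $\omega\pi_i^{1/\nu'}$, where $\pi_i$ is the probability that a random descent from the root ends at $x_i$. Some $i$ has $\pi_i\le1/n$. Since $f$ depends on $x_i$ and $\cos^2$ is 1-Lipschitz, $\gamma\le\omega n^{-1/\nu'}$. □

### B.4. *At the threshold: depth*

It remains to show that $\mathsf{Depth}(f)=O(\log^2(2/\gamma))$. We damp the recursion toward $\phi^*$ and then remove the damping gradually, taking one Newton step after each reduction.

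Newton steps may produce slightly negative angles. We therefore extend $F$ to $J^k$, where $J=[-1,\pi/2]$, by replacing negative arguments by 0. Since $\cos'(0)=0$, the extension is continuously differentiable, and its $\beta_i$ are obtained by the same replacement and are Lipschitz. Lemmas 3 and 5 remain true on $J^k$, with a smaller $c$. Moreover, $\sigma$ is smooth near its maximum at $(\phi^*,\dots,\phi^*)$, where its gradient vanishes. So on $J^k$,

$$|\sigma(\phi')-\sigma(\phi)|\le C\,\|\phi'-\phi\|_\infty\bigl(d(\phi)+\|\phi'-\phi\|_\infty\bigr). \tag{5}$$

Fix an example. Vectors below are indexed by the nodes of the tree. Their squares, products, absolute values and inequalities are taken coordinatewise. A *trial vector* $b$ has entries in $J$. For an internal node $v$, let $b[v]$ be the tuple of entries at its children, and let $d_v=d(b[v])$. At leaves put $d_v=0$.

For $0\le s\le1$, define the *residual*

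$$\rho_s(b)_v=\begin{cases}(1-s)F(b[v])+s\phi^*-b_v&\text{if $v$ is internal,}\\ (\text{true angle of }v)-b_v&\text{if $v$ is a leaf.}\end{cases}$$

The only zero of $\rho_0$ is the vector of true angles.

The Jacobian of $\rho_s$ is $-(I+P)$. Here $P=P_{b,s}$ has the entry $(1-s)\beta_i(b[v])$ in the row of $v$ and the column of its $i$th child, and zeros elsewhere. It is nonnegative and nilpotent, so $G=(I-P)^{-1}=\sum_{t\ge0}P^t$ is nonnegative. Define the norm

$$\|h\|_{b,s}=\bigl\|\,G|h|\,\bigr\|_\infty.$$

Let $s>0$. Lemma 3 gives $(I-P)\mathbf 1\ge\max(s,c\,d^2)$. Applying $G$, we obtain

$$G\mathbf 1\le1/s,\qquad G(d^2)\le C,\qquad\|h\|_\infty\le\|h\|_{b,s}\le\|h\|_\infty/s. \tag{6}$$

These bounds alone would control Newton's method only within a distance of order $s$. The next lemma improves this to $\sqrt s$, which is what allows $s$ to decrease geometrically.

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $b,b'$ be trial vectors and $\alpha,s,s'\in(0,1]$, with $\|b'-b\|_\infty\le\alpha\sqrt s$ and $|s'-s|\le\alpha s$. Put $P'=P_{b',s'}$. Then for every $h$,*

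$$\|(P'-P)Gh\|_{b,s}\le C_1\alpha\,\|h\|_{b,s}.$$

*If $C_1\alpha\le1/2$, then also $\|h\|_{b',s'}\le2\|h\|_{b,s}$.*

**Proof:** Assume $\|h\|_{b,s}=1$ and put $y=Gh$. Then $|y|\le1$ and $y=h+Py$. Let $o_v$ be the largest difference between the entries of $y$ at two children of $v$, with $o_v=0$ at leaves. We first show that $G(o^2)\le C$.

Put $\Delta=P(y^2)-(Py)^2$. The rows of $P$ sum to at most 1, so

$$\Delta_v\ge\sum_{\{w,w'\}}P_{vw}P_{vw'}(y_w-y_{w'})^2\ge0,$$

where the sum is over pairs of children of $v$. If $v$ is internal, $s\le1/2$, and $d_v$ is below a small constant, then $P_{vw}\ge1/(4k)$ for every child $w$, and so $o_v^2\le C\Delta_v$. At every other internal node, $o_v^2\le4\le C(d_v^2+s)$. Thus

$$o^2\le C(\Delta+d^2+s\mathbf 1).$$

Next, $y^2-(Py)^2=h\,(y+Py)\le2|h|$. This gives $\Delta\le2|h|-(I-P)(y^2)$, and hence $G\Delta\le2$. Together with (6), it proves $G(o^2)\le C$.

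The Cauchy–Schwarz inequality and (6) now give

$$G(o+d+\sqrt s\,\mathbf 1)\le C/\sqrt s. \tag{7}$$

Each entry of $P'-P$ is $O(\alpha\sqrt s)$. By (5), the sum of its row $v$ is $O(\alpha\sqrt s\,(d_v+\sqrt s))$. Comparing the entry of $y$ at each child with its entry at the first child, we get

$$|(P'-P)y|\le C\alpha\sqrt s\,(o+d+\sqrt s\,\mathbf 1).$$

The first assertion follows from (7). The second follows by applying the identity

$$(I-P')^{-1}=G\sum_{j\ge0}\bigl((P'-P)G\bigr)^j$$

to $|h|$ and summing a geometric series. □

For a constant $\alpha$ to be chosen next, call a pair $(b,s)$ *good* if $b$ is a trial vector, $0<s\le1$, and $\|\rho_s(b)\|_{b,s}\le\alpha\sqrt s/2$.

**Lemma 7.** *There are constants $\alpha,\zeta\in(0,1)$ with the following property. Let $(b,s)$ be good, let $e=(I+P)^{-1}\rho_s(b)$, and let $b'$ be any vector with $\|b'-b-e\|_\infty\le\zeta s^{3/2}$. Then $(b',(1-\zeta)s)$ is good, and $\|b'-b\|_\infty\le\alpha\sqrt s$.*

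**Proof:** Choose $\alpha$ so that $C_1\alpha\le1/8$ and $2\alpha\le\min(1,\pi/2-\omega)$. Let $\zeta\le\alpha/2$, and write $s'=(1-\zeta)s$ and $\rho=\rho_s(b)$.

Let $\Sigma$ be the diagonal matrix with entries $(-1)^{\mathrm{depth}(v)}$. It anticommutes with every matrix of the form $P_{b,s}$, so $e=\Sigma G\Sigma\rho$. Therefore $\|e\|_\infty\le\alpha\sqrt s/2$ and $\|b'-b\|_\infty\le\alpha\sqrt s$.

The entries of $b+\rho$ lie in $[0,\omega]$, and $\|\rho\|_\infty\le\alpha/2$. So $b'$ and all $b+te$ with $0\le t\le1$ have entries within $3\alpha/2$ of $[0,\omega]$. They are therefore trial vectors.

We bound three contributions to $\rho_{s'}(b')$ in the norm $\|\cdot\|_{b,s}$.

*The Newton step.* Since $(I+P)e=\rho$,

$$\rho_s(b+e)=\int_0^1(P-P_{b+te,s})\,e\,dt=\Sigma\int_0^1(P_{b+te,s}-P)\,G\Sigma\rho\,dt.$$

Signs do not affect the norm, so by Lemma 6 this has norm at most $C_1\alpha^2\sqrt s/2$.

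*The rounding.* The map $\rho_s$ is 2-Lipschitz in the maximum norm. By (6), $\rho_s(b')-\rho_s(b+e)$ has norm at most $2\zeta\sqrt s$.

*The change of damping.* The vector $\rho_{s'}(b')-\rho_s(b')$ vanishes at leaves. At an internal node its absolute value is

$$\zeta s\,|F(b'[v])-\phi^*|\le\zeta s\,(d_v+\sqrt s).$$

By (7), its norm is at most $C\zeta\sqrt s$.

Adding the three contributions and changing norms by Lemma 6, we get

$$\|\rho_{s'}(b')\|_{b',s'}\le(C_1\alpha^2+C\zeta)\sqrt s.$$

For small enough $\zeta$, this is at most $\alpha\sqrt s/4\le\alpha\sqrt{s'}/2$. □

**Proof of the lower bound in Theorem 1(b):** Lemma 5 gives the term $\log n$. For the other term, let $s_j=(1-\zeta)^j$. Let $b_0$ equal $\phi^*$ at internal nodes and the true angle at leaves. Then $\rho_1(b_0)=0$, so $(b_0,s_0)$ is good.

Consider any sequence $b_j$ obtained by applying Lemma 7 repeatedly. Its steps have length at most $\alpha\sqrt{s_j}$, so it converges. Its limit is a zero of $\rho_0$. Hence $b_j$ is within $C\sqrt{s_j}$ of the true angles. After $O(\log(2/\gamma))$ rounds, the entry of $b_j$ at the root gives $u_\Gamma(E)$ to within $\gamma/3$, and so determines $f(E)$.

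We compute such a sequence by Boolean circuits of fan-in two. Consider one round, with $b=b_j$ and $s=s_j$. Put $N=2n/s$, and let "polynomial" mean at most $N^C$. Assume that each entry of $b$ is encoded by $O(\log N)$ bits, already computed from $E$. This holds for $b_0$. We show that an admissible $b_{j+1}$, encoded in the same way, can be computed in additional depth $O(\log N)$.

Fix a node $v$, and let $v=v_0,v_1,\dots$ be a random descent. Put

$$\Pi_t=\prod_{i<t}kP_{v_iv_{i+1}},$$

with $\Pi_t=0$ if the descent stops before $t$ steps. Write $\rho=\rho_s(b)$. Then

$$e_v=\sum_{t\ge0}(-1)^t(P^t\rho)_v=\sum_{t\ge0}(-1)^t\,\mathbb E[\Pi_t\,\rho_{v_t}].$$

Here $|\rho|\le1$ and $\mathbb E[\Pi_t]\le(1-s)^t$. By Lemma 5, $\mathbb E[\Pi_t^\nu]\le1$. We make four approximations, each with error at most $\zeta s^{3/2}/4$.

1. Drop the terms with $t\ge T$. The error is at most $(1-s)^T/s$, so a polynomial $T$ suffices.
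2. Replace $\Pi_t$ by $\min(\Pi_t,M)$. The error is at most $TM^{1-\nu}$, so a polynomial $M$ suffices.
3. What remains is the expectation of a function of the descent, bounded by $TM$. The distribution of the descent does not depend on $E$. By Hoeffding's inequality and a union bound, one fixed list of polynomially many descents gives an accurate enough average for all $2^n$ examples. Take its length to be a power of 2.
4. Evaluate this average with polynomially many binary digits, add $b_v$, and round the result to $O(\log N)$ bits.

Each factor $kP_{ww'}$ and each entry $\rho_w$ is a function of $O(\log N)$ bits that are already available. Each of its binary digits therefore has a circuit of depth $O(\log N)$, given by disjunctive normal form. Polynomially many numbers of polynomial length can be added, compared and multiplied in depth $O(\log N)$; for iterated products this is due to Beame, Cook, and Hoover (1986). Doing this for every $v$ in parallel completes the round.

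In all the rounds we use, $s\ge c\gamma^2$, and $n\le(2/\gamma)^C$ by Lemma 5. Each of the $O(\log(2/\gamma))$ rounds thus has depth $O(\log(2/\gamma))$, and so does the final decision at the root. Unfolding the circuit into a formula and pushing negations to the inputs gives $\mathsf{Depth}(f)=O(\log^2(2/\gamma))$. This completes the proof of Theorem 1. □

## References

Argamon-Engelson, S., Koppel, M., & Walters, H. (2000). Maximizing theory accuracy through selective reinterpretation. *Machine Learning, 41*, 123–152.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Beame, P. W., Cook, S. A., & Hoover, H. J. (1986). Log depth circuits for division and related problems. *SIAM Journal on Computing, 15*, 994–1003.

Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity, 4*, 339–349.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM, 36*, 929–965.

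Bruck, J. & Smolensky, R. (1992). Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM Journal on Computing, 21*, 33–42.

E, W., Hutzenthaler, M., Jentzen, A., & Kruse, T. (2019). On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *Journal of Scientific Computing, 79*, 1534–1571.

Evans, W. & Pippenger, N. (1998). On the maximum tolerable noise for reliable computation by formulas. *IEEE Transactions on Information Theory, 44*, 1299–1305.

Evans, W. & Schulman, L. J. (2003). On the maximum tolerable noise of k-input gates for reliable computation by formulas. *IEEE Transactions on Information Theory, 49*, 3094–3098.

Holroyd, A. E. & Martin, J. B. (2021). Galton–Watson games. *Random Structures & Algorithms, 59*. arXiv:1904.04150.

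Jenner, B., Köbler, J., McKenzie, P., & Torán, J. (2003). Completeness results for graph isomorphism. *Journal of Computer and System Sciences, 66*, 549–566.

Karmakar, S., Podder, M., Roy, S., & Sadhukhan, S. (2023). Phase transition in percolation games on rooted Galton–Watson trees. arXiv:2303.11402.

Koppel, M., Feldman, R., & Segre, A. (1994). Getting the most from flawed theories. In *Proceedings of the International Conference on Machine Learning* (pp. 139–147).

Minsky, M. & Papert, S. (1969). *Perceptrons*. MIT Press.

Nesterov, Y. & Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Peters, H. & Regts, G. (2019). On a conjecture of Sokal concerning roots of the independence polynomial. *Michigan Mathematical Journal, 68*, 33–55.

Sinclair, A., Srivastava, P., Štefankovič, D., & Yin, Y. (2017). Spatial mixing and the connective constant: Optimal bounds. *Probability Theory and Related Fields, 168*, 153–197.

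Spira, P. M. (1971). On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the Fourth Hawaii International Symposium on System Sciences* (pp. 525–527).

Unger, F. (2008). Noise threshold for universality of two-input gates. *IEEE Transactions on Information Theory, 54*. arXiv:0711.0351.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.
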